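# Horizon-Free Data-driven Distributionally Robust Control Based on Hankel Ambiguity Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven distributionally robust (DR) controllers are often designed from a few long noise trajectories. We study how many trajectories such a design needs, for a known linear time-varying plant with $d$ states and quadratic stage costs. We introduce an ambiguity set built from Hankel nuclear norms, whose DR controller solves a semidefinite program. Suppose the noise is sub-Gaussian, with arbitrary temporal correlation, and $n\gtrsim d+r$ trajectories are available. With high probability, the certified cost then exceeds the cost of every linear time-varying controller of order $r$ and closed-loop gain $\gamma$ by at most $O(\gamma^2\sqrt{(d+r)/n})$ per unit of noise energy. The bound has no dependence on the horizon, not even a logarithmic one, and needs no stationarity, mixing or stability margin. No method can improve the rate $\sqrt{r/n}$. For noise that is only known to be bounded, we obtain the horizon-free rate $(d+r)/\sqrt n$. In contrast, on a scalar autoregressive example, Sinkhorn DR control with a centered isotropic Gaussian prior needs a number of trajectories proportional to the horizon, however it is tuned.

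## I. Introduction

The disturbances acting on a control system are often correlated in time and nonstationary, and their law is known only through recorded trajectories. Each trajectory takes a full experiment. The number of samples $n$ is therefore typically smaller than the dimension $s$ of a single sample, which grows with the horizon $N$.

Distributionally robust optimization deals with this uncertainty by minimizing the worst expected cost over an ambiguity set of laws. Wasserstein balls around the empirical law are a standard choice [2]. To improve performance when data are scarce, Cescon, Martin and Ferrari-Trecate [1] replaced them with Sinkhorn balls [3], which also encode a Gaussian prior. They derived a convex synthesis program and reported gains with $n=4$ and $s=30$. Later work established global optimality of linear policies for Gaussian centers [4]. A basic question remains: *when $n\ll s$, can a DR controller learn the correlations of the noise and certify its own performance?*

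Existing guarantees do not cover this regime. The recent analysis of Wasserstein DR control in [5] requires of order $\delta^{-s}$ samples to come within a factor $1+\delta$ of the best linear controller. Smaller radii [6], moment-based sets [7], [8] and PAC-Bayes certificates [9] avoid this exponential growth, but pay for the dimension or the complexity of the controller class. A time-varying controller has at least order $N$ parameters, even if it has a single state. Finite impulse responses [10] and banded covariance estimates [11] rely on short memory. Regret bounds for nonstochastic control [12] use stable time-invariant comparators, and the length-independent generalization bounds of [13] concern stable time-invariant models.

This paper makes three contributions. First, we prove that the empirical law estimates all low-order quadratic costs simultaneously, at a rate that does not depend on the horizon (Theorem 2). Second, we turn this estimate into an ambiguity set and a semidefinite program. The resulting controller competes with all low-order time-varying controllers of bounded gain, without being told their order (Theorem 1). The set can also be combined with a Sinkhorn ball to protect against distribution shift (Corollary 1). Last, we show that our rate for sub-Gaussian noise is optimal in $n$ and in the controller order (Theorem 3). We also show that the design of [1] with a centered isotropic prior needs $\Omega(N)$ trajectories on an example where ours needs $O(1)$ (Theorem 4).

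Several ingredients are borrowed. The link between time-varying order and Hankel rank is classical [14], and the nuclear norm as a surrogate for order comes from [15]. Competing with a nonconvex class through a larger convex one is the improper-learning idea used in [12]. Our concentration proof combines the well-separated blocks of the fast multipole method [16] with a stopping construction modeled on Cuculescu's projections [17], [18].

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. The determinant of a matrix and the cardinality of a set are both denoted by $|\cdot|$. We set $[s]=\{1,\dots,s\}$ and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. The submatrix of $Q$ with rows $J$ and columns $I$ is $Q[J,I]$. The second-moment matrix of a law $\mathbb P$ is $\Gamma_{\mathbb P}$. The symbols $c,C$ denote positive universal constants that may change between occurrences.

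## II. Problem Formulation and Preliminaries

Consider the known system
$$x_{t+1}=A_tx_t+B_tu_t+E_tw_t,\qquad x_t\in\mathbb R^d,\ u_t\in\mathbb R^m,\ w_t\in\mathbb R^p .$$
Each $E_t$ has full column rank, so $p\le d$ and past disturbances can be recovered from the states. The cost is $\sum_{t=0}^{N-1}(x_t,u_t)^\top D_t(x_t,u_t)$ with $D_t\succeq0$.

We collect the uncertainty in $\mathbf w=(x_0,w_0,\dots,w_{N-2})\in\mathbb R^s$ and call these $N$ components its *time blocks*. Its law $\mathbb P_*$ is unknown. We observe $n$ i.i.d. trajectories $\mathbf w^1,\dots,\mathbf w^n$, with empirical law $\hat{\mathbb P}_n$. We write $\Gamma=\Gamma_{\mathbb P_*}$ and $\hat\Gamma=\Gamma_{\hat{\mathbb P}_n}$, and assume $\Gamma\ne0$. Thus $\operatorname{tr}\Gamma$ is the expected noise energy.

### A. System level synthesis and controller order

Let $Z$ be the block downshift, and let $\mathbf A,\mathbf B,\mathbf E$ be the block-diagonal stacked system matrices, with $\mathbf E=\operatorname{blkdiag}(I,E_0,\dots,E_{N-2})$. The closed-loop maps $\Phi=(\Phi_x,\Phi_u)$ from $\mathbf w$ to the states and inputs under causal linear controllers are the block lower triangular solutions of
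$$(I-Z\mathbf A)\Phi_x-Z\mathbf B\Phi_u=\mathbf E;$$
see [19]. We call them *achievable*. With $D$ the stacked cost matrix, define
$$Q_\Phi=\Phi^\top D\Phi,\qquad J(\Phi,\mathbb P)=\langle Q_\Phi,\Gamma_{\mathbb P}\rangle .$$
The *gain* of $\Phi$ is $\gamma=\|Q_\Phi\|^{1/2}$, the induced norm from the disturbance to the weighted output.

**Definition 1 (Order).** A controller has order $r$ if it can be written as
$$\xi_{t+1}=A^c_t\xi_t+B^c_tx_t,\qquad u_t=C^c_t\xi_t+D^c_tx_t,\qquad \xi_t\in\mathbb R^r,\ \xi_0=0 .$$
Its matrices may vary arbitrarily with time.

### B. Characterization of the uncertainty

We first recall the sets used in [1]. Fix a prior $\nu=\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and a parameter $\epsilon\ge0$. Put $\Lambda=I+\frac\epsilon2\Sigma^{-1}$. The Sinkhorn discrepancy from a center $\mathbb P$ to $\mathbb P'$ is the infimum, over their couplings $\pi$, of
$$\mathbb E_\pi\|x-y\|^2+\epsilon\,\mathrm{KL}(\pi\,\|\,\mathbb P\times\nu).$$
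For $\epsilon>0$, completing the square rewrites this expression as
$$\rho_{\min}(\mathbb P)+\epsilon\,\mathbb E_{x\sim\mathbb P}\,\mathrm{KL}\big(\pi_x\,\|\,\mathcal N(\Lambda^{-1}x,\tfrac\epsilon2\Lambda^{-1})\big).\tag{1}$$
Here $\pi_x$ is the conditional law of $y$, and $\rho_{\min}(\mathbb P)$ is the smallest radius of a nonempty ball. For $\epsilon=0$ we have the Wasserstein case, with $\rho_{\min}=0$.

Let $R_{\rho,\epsilon}(\Phi,\mathbb P)$ be the worst-case cost over the ball of radius $\rho_{\min}(\mathbb P)+\rho$ around $\mathbb P$. For $\rho>0$, strong duality ([3], or [20] if $\epsilon=0$) and the Gaussian integral in [1, Lemma 1] give
$$R_{\rho,\epsilon}(\Phi,\mathbb P)=\inf_{\lambda:\ \lambda\Lambda\succ Q_\Phi}\Big\{\lambda\rho-\frac{\lambda\epsilon}2\log\big|I-\lambda^{-1}\Lambda^{-1}Q_\Phi\big|+\langle\Psi_\lambda,\Gamma_{\mathbb P}\rangle\Big\},\tag{2}$$
where $\Psi_\lambda=\lambda^2(\lambda\Lambda-Q_\Phi)^{-1}-\lambda\Lambda^{-1}$. The controller of [1] minimizes $R_{\rho,\epsilon}(\cdot,\hat{\mathbb P}_n)$.

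Our ambiguity set uses the ordering of the coordinates in time.

**Definition 2 (Hankel discrepancy).** For symmetric $Q\in\mathbb R^{s\times s}$, let $\mathsf H_j(Q)=Q[\{j,\dots,s\},\{1,\dots,j\}]$. For $k\ge1$, set
$$\|Q\|_{\mathsf H}=\max_{j\in[s]}\|\mathsf H_j(Q)\|_*,\qquad \|Q\|_{(k)}=\max\{\|Q\|,\ \|Q\|_{\mathsf H}/k\},$$
$$\Delta_k(\mathbb P,\mathbb P')=\max\{\langle Q,\Gamma_{\mathbb P}-\Gamma_{\mathbb P'}\rangle:\ \|Q\|_{(k)}\le1\}.$$

Let $\mathcal K$ be the set of powers of two in $[1,n]$. Given radii $\theta_k$, the *Hankel ambiguity set* is
$$\mathcal H=\{\mathbb P:\ \Delta_k(\mathbb P,\hat{\mathbb P}_n)\le\theta_k\ \text{ for all }k\in\mathcal K\}.$$

**Assumption 1.** One of the following holds.

- **(G)** For a known $\kappa$, we have $\mathbb E\exp\big((a^\top\mathbf w)^2/(\kappa^2a^\top\Gamma a)\big)\le2$ whenever $a^\top\Gamma a>0$.
- **(B)** For a known $b$, every coordinate of $\mathbf w$ is almost surely at most $b$ in absolute value.

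Necessarily $\kappa\ge1$. Every Gaussian law satisfies (G) with $\kappa=3$, whatever its mean and covariance. Condition (B) places no restriction on the dependence between coordinates.

## III. Hankel Distributionally Robust Control

The first result explains the choice of norm. Its proof is in Appendix A.

**Proposition 1.** If $\Phi$ is generated by a controller of order $r$, then $\|Q_\Phi\|_{(k)}=\|Q_\Phi\|$ for every $k\ge2d+r$.

We now consider the DR problem
$$\hat J=\min_{\Phi\text{ achievable}}\ \max_{\mathbb P\in\mathcal H}\ J(\Phi,\mathbb P).\tag{3}$$
Fix $\beta\in(0,1)$ and let $\eta=\log(2/\beta)$. With a sufficiently large universal constant $C_0$, choose
$$\theta_k=C_0\kappa^4\operatorname{tr}\hat\Gamma\,\sqrt{\frac{k+\eta}{n}}\ \ \text{under (G)},\qquad\theta_k=C_0\,sb^2\,\frac{k+\sqrt\eta}{\sqrt n}\ \ \text{under (B)}.\tag{4}$$

**Theorem 1.**

(a) For any positive radii, a minimizer $\hat\Phi$ of (3) and the value $\hat J$ are given by the semidefinite program
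$$\begin{aligned}\min\ \ &\sum_{k\in\mathcal K}\big(\langle Q_k,\hat\Gamma\rangle+\theta_k\mu_k\big)\\ \text{s.t. }\ &\Phi\text{ achievable},\quad\begin{bmatrix}\sum_kQ_k&\Phi^\top D^{1/2}\\D^{1/2}\Phi&I\end{bmatrix}\succeq0,\\&\|Q_k\|\le\mu_k,\quad\|\mathsf H_j(Q_k)\|_*\le k\mu_k\qquad\forall k\in\mathcal K,\ j\in[s].\end{aligned}\tag{5}$$

(b) Let Assumption 1 hold and use the radii (4). Under (G), suppose also that $n\ge C_0\kappa^4\eta$. With probability at least $1-\beta$, we have $\mathbb P_*\in\mathcal H$ and the following holds. For every controller of order $r$ with $2d+r\le n/2$, closed-loop map $\Phi$ and gain $\gamma$,
$$J(\hat\Phi,\mathbb P_*)\le\hat J\le J(\Phi,\mathbb P_*)+C\gamma^2\cdot\begin{cases}\kappa^4\operatorname{tr}\Gamma\,\sqrt{(d+r+\eta)/n}&\text{under (G)},\\[2pt] sb^2\,(d+r+\sqrt\eta)/\sqrt n&\text{under (B)}.\end{cases}\tag{6}$$

Program (5) has $O(s\log 2n)$ matrix inequalities, each of polynomial size. It does not involve $r$ or $\gamma$, so (6) holds for whichever comparator gives the best bound. The controller $\hat\Phi$ itself need not have low order. The event in (b) depends only on the noise samples, so the same data serve all plants and costs at once.

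**Remark 1 (Comparison with all causal policies).** Suppose the noise is centered Gaussian and is generated by an unknown time-varying shaping filter of order $r$. Suppose also that the input weights are positive definite. The LQG controller of the augmented plant is then optimal among all measurable causal policies. It has order $r$, because only the filter state must be estimated. In this case (6) bounds the gap to the global optimum, with $\gamma$ the gain of that controller.

**Remark 2 (Long memory).** Truncating the memory of the controller would not give (6). Take $x_{t+1}=u_t+w_t$, the cost $\sum_t x_t^2$, and $\mathbf w=(z,0,\dots,0,z)$ with $z\sim\mathcal N(0,1)$. A controller of order one and gain at most two halves the open-loop cost. A controller that uses only the last $N-2$ disturbances cannot reduce it.

The Hankel set accounts for sampling error. To protect against distribution shift as well, one would like to minimize the Sinkhorn cost centered at the *true* law. The next result does this approximately, with a multiplicative guarantee and no bound on the gain. Write $U(Q)=\max_{\mathbb P\in\mathcal H}\langle Q,\Gamma_{\mathbb P}\rangle$.

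**Corollary 1.** Let $\rho>0$ and $\epsilon\ge0$, and let $\Sigma$ be block diagonal in time. Replace the last term of (2) by $U(\Psi_\lambda)$ and minimize jointly over $(\Phi,\lambda)$. This problem is convex. On the event of Theorem 1(b), its objective bounds $R_{\rho,\epsilon}(\Phi,\mathbb P_*)$ from above at every feasible point. Its infimum is at most
$$\big(1+\sqrt{2\theta_k/\rho}\big)^2R_{\rho,\epsilon}(\Phi^\circ,\mathbb P_*)$$
for every $k\in\mathcal K$ and every $\Phi^\circ$ generated by a controller of order $r$ with $2d+r\le k$.

The proof is in Appendix C. Under (G), when $\rho$ is a fixed fraction of the noise energy, the factor is bounded independently of the horizon and tends to one as $n$ grows.

### A. Auxiliary results and proof of the main theorem

The core of the paper is the following uniform law of large numbers, proved in Appendix B.

**Theorem 2 (Horizon-free concentration).** For all $s$ and $1\le k\le n$,
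$$\mathbb E\,\Delta_k(\hat{\mathbb P}_n,\mathbb P_*)\le\begin{cases}C\kappa^4\operatorname{tr}\Gamma\,\sqrt{k/n}&\text{under (G)},\\ C\,sb^2\,k/\sqrt n&\text{under (B)}.\end{cases}$$

Bounding each time scale separately would lose a factor $\log s$. We avoid this loss because all scales share a single Hankel budget at each time. Obtaining $\sqrt k$ in place of $k$ takes a second step, which removes the dominant directions of the noise scale by scale.

*Proof of Theorem 1.* (a) Let $\mathcal B$ be the set of symmetric matrices whose norm dual to $\|\cdot\|_{(k)}$ is at most $\theta_k$ for every $k\in\mathcal K$. It is a compact intersection of norm balls, so its support function at $Q'$ is
$$\min\Big\{\sum_k\theta_k\|Q_k\|_{(k)}:\ \sum_kQ_k=Q'\Big\}.$$
Every positive semidefinite matrix is a second-moment matrix. Hence
$$U(Q)=\max_{X\in\mathcal B}\ \inf_{Y\succeq0}\ \langle Q+Y,\hat\Gamma+X\rangle .$$
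Sion's minimax theorem gives
$$U(Q)=\inf\Big\{\sum_k\big(\langle Q_k,\hat\Gamma\rangle+\theta_k\|Q_k\|_{(k)}\big):\ \sum_kQ_k\succeq Q\Big\}.\tag{7}$$
Taking $Q=Q_\Phi$ and a Schur complement yields (5). The nuclear norm constraints are semidefinite representable [15].

On the feasible set $\sum_k\langle Q_k,\hat\Gamma\rangle\ge0$, so the variables $\mu_k$, $Q_k$ and $D^{1/2}\Phi$ are bounded on sublevel sets. The last of these ranges over an affine space, which is closed. The minimum is therefore attained.

(b) Write $\Delta_k=\Delta_k(\hat{\mathbb P}_n,\mathbb P_*)$. Replacing $\mathbf w^i$ by $\mathbf w'$ changes $\Delta_k$ by at most $(\|\mathbf w^i\|^2+\|\mathbf w'\|^2)/n$. The $i$th increment of the Doob martingale of $\Delta_k$ is therefore bounded in absolute value by $(\|\mathbf w^i\|^2+\operatorname{tr}\Gamma)/n$.

Under (G), the triangle inequality shows that $\|\mathbf w\|^2$ has sub-exponential norm at most $\kappa^2\operatorname{tr}\Gamma$. The proof of Bernstein's inequality [22], applied to conditional moment generating functions, gives
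$$\Pr\big\{\Delta_k>\mathbb E\Delta_k+C\kappa^2\operatorname{tr}\Gamma\,(\sqrt{u/n}+u/n)\big\}\le e^{-u}.$$
Take $u=k+\eta\le2n$. The failure probabilities sum over $k\in\mathcal K$ to at most $\beta/2$. Bernstein's inequality also gives $|\operatorname{tr}\hat\Gamma-\operatorname{tr}\Gamma|\le\frac12\operatorname{tr}\Gamma$, except with probability $2e^{-cn/\kappa^4}\le\beta/2$.

Together with Theorem 2, these bounds show that $\Delta_k\le\theta_k$ for all $k\in\mathcal K$ if $C_0$ is large enough. Under (B), Azuma's inequality gives the deviation $Csb^2\sqrt{u/n}$ and the same conclusion.

On this event $\mathbb P_*\in\mathcal H$, which proves the first inequality in (6). Moreover, the triangle inequality gives, for every symmetric $Q$ and every $k\in\mathcal K$,
$$U(Q)\le\langle Q,\Gamma\rangle+2\theta_k\|Q\|_{(k)}.\tag{8}$$
Choose $k\in\mathcal K$ with $2d+r\le k<2(2d+r)$. By Proposition 1,
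$$\hat J\le U(Q_\Phi)\le J(\Phi,\mathbb P_*)+2\theta_k\gamma^2 .$$
Substituting (4), with $\operatorname{tr}\hat\Gamma\le\frac32\operatorname{tr}\Gamma$ under (G), proves (6). ∎

## IV. Lower Bounds on a Scalar Example

We now examine the plant
$$x_{t+1}=u_t+w_t,\qquad\text{with cost }\textstyle\sum_{t=0}^{N-1}x_t^2,\tag{9}$$
for which $s=N$. Denote the entries of $\mathbf w$ by $v_1,\dots,v_N$. A causal policy incurs the cost $\sum_j(v_j-\hat v_j)^2$, where $\hat v_1=0$ and, for $j\ge2$, $\hat v_j=-u_{j-2}$ is a function of $v_1,\dots,v_{j-1}$. The achievable maps $\Phi_x$ are exactly the unit lower triangular matrices.

*1) Optimality of the rate.* The next result, proved in Appendix D, applies to every design method, including those that return nonlinear policies.

**Theorem 3.** Let $1\le r\le n$ and $N\ge3\sqrt{nr}$. Consider any rule, possibly randomized, that maps $n$ trajectories to a measurable causal policy for (9). There is a centered Gaussian law $\mathbb P_*$ with the following properties.

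1. Its optimal controller has order $r$ and gain at most $C$.
2. With probability at least $1/100$, the expected cost of the returned policy exceeds the optimum by at least $c\operatorname{tr}\Gamma\sqrt{r/n}$.

Thus, for Gaussian noise, bounded gain, fixed plant dimension and long horizons, $\Theta(r/\delta^2)$ trajectories are necessary and sufficient for a small excess cost $\delta$ per unit of noise energy, at a fixed high confidence level.

*2) Sinkhorn DR control with scarce data.* Let the noise be autoregressive:
$$v_1=e_1,\qquad v_j=\tfrac12v_{j-1}+e_j,\qquad e\sim\mathcal N(0,I_N).\tag{10}$$
The optimal cost is $N$. It is attained by the controller $u_t=-\frac12(x_t-u_{t-1})$, with $u_{-1}=0$, which has order one and gain at most $3/2$. By Theorem 1, the Hankel controller has cost at most $N(1+C\sqrt{\eta/n})$ with probability $1-\beta$, for every $N$ and every $n\ge C\eta$.

**Theorem 4.** Consider (9) and (10) with $n\le cN$. With probability at least $1-2e^{-cN}$, the following holds simultaneously for all $\epsilon>0$, all $\rho\ge0$ and all priors $\nu=\mathcal N(0,\sigma^2I)$. Every minimizer $\Phi$ of $R_{\rho,\epsilon}(\cdot,\hat{\mathbb P}_n)$ satisfies
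$$J(\Phi,\mathbb P_*)\ge1.04\,N .$$
On the same event, for $\epsilon=0$ and each $\rho>0$, at least one minimizer satisfies this bound.

The proof is in Appendix E. Since the bound holds for all parameters at once, it covers cross-validation and even tuning with knowledge of $\mathbb P_*$. The priors are of the kind used in the experiments of [1]. The theorem does not cover priors that already encode the true correlation.

## V. Conclusion

We have shown that the number of noise trajectories needed to compete with low-order controllers of bounded gain is governed by the orders of the plant and controller, and not by the horizon. For sub-Gaussian noise, a semidefinite program attains the optimal rate and certifies its own cost. Sinkhorn balls with centered isotropic priors do not achieve this alone, but they can be combined with Hankel sets.

Two limitations remain. We have not evaluated the universal constant in the radii or tested the method numerically. Under (B) alone, we do not know whether the factor $k$ in Theorem 2 can be reduced to $\sqrt k$.

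## Appendix

### A. Proof of Proposition 1

Split $\mathbf w$ between two consecutive time blocks, and split the weighted outputs at the same time. Causality gives
$$D^{1/2}\Phi=\begin{bmatrix}G_{11}&0\\G_{21}&G_{22}\end{bmatrix}.$$
The block $G_{21}$ factors through the closed-loop state in $\mathbb R^{d+r}$. Hence the off-diagonal block $G_{22}^\top G_{21}$ of $Q_\Phi$ has rank at most $d+r$.

Each $\mathsf H_j(Q_\Phi)$ consists of a submatrix of one such block and at most $d$ further columns, from the time block containing $j$. Its rank is thus at most $2d+r$. Its operator norm is at most $\|Q_\Phi\|$, and the claim follows. ∎

### B. Proof of Theorem 2

We use two standard tools.

*Maximal inequality.* For a sequence $h\ge0$ extended by zero, let
$$Mh(t)=\sup_{a\in\{0,1,\dots\}}\frac1{2a+1}\sum_{|j-t|\le a}h(j).$$
The Hardy–Littlewood inequality states that $\|Mh\|_2\le C\|h\|_2$.

*Matrix deviation inequality* [21]. Under (G), for every bounded set $T\subset\mathbb R^s$,
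$$\mathbb E\sup_{a\in T}|a^\top(\hat\Gamma-\Gamma)a|\le C\kappa^4\Big(\frac{\varrho\,\omega}{\sqrt n}+\frac{\omega^2}{n}\Big).\tag{11}$$
Here $\varrho^2=\sup_{a\in T}a^\top\Gamma a$ and $\omega=\mathbb E\sup_{a\in T}|a^\top g|$, with $g\sim\mathcal N(0,\Gamma)$. This is the quadratic form of the inequality in [21], applied after whitening on the range of $\Gamma$; see also [22, Section 9.1].

For deterministic linear images $y,z$ of $\mathbf w$, write
$$\mathcal E(y,z)=\frac1n\sum_iy^i(z^i)^\top-\mathbb E\,yz^\top .$$
We must bound $\langle Q,\mathcal E(\mathbf w,\mathbf w)\rangle$ uniformly over $\|Q\|\le1$ and $\|Q\|_{\mathsf H}\le k$.

**Step 1: Normalization.** Under (G), rescale so that $\operatorname{tr}\Gamma=s$. Replace coordinate $j$ by $m_j=\max\{1,\lceil\Gamma_{jj}\rceil\}$ consecutive copies, each divided by $\sqrt{m_j}$. Then append zeros until the length is a power of two. The new length is at most $4s$.

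This operation is an isometry $V$, and it preserves (G). The matrix $VQV^\top$ has the same operator norm as $Q$ and represents the same quadratic form. Each of its corners is either zero or a corner of $Q$ multiplied on both sides by contractions. Hence $\|VQV^\top\|_{\mathsf H}\le\|Q\|_{\mathsf H}$.

We may therefore assume that $s=2^L$ and $\Gamma_{jj}\le1$, and prove the bound with $s$ in place of $\operatorname{tr}\Gamma$. Under (B), we rescale to $b=1$ and append zeros.

**Step 2: All scales share one Hankel budget.** Let $\mathcal D_\ell$ be the partition of $[s]$ into $2^\ell$ intervals of equal length. Call two intervals of $\mathcal D_\ell$ *neighbors* if they are equal or adjacent. Let $\Pi_\ell Q$ keep the blocks of $Q$ indexed by neighbors in $\mathcal D_\ell$ and set the others to zero. Put $\Pi_{-1}Q=Q$. Note that $\Pi_LQ$ is the tridiagonal part of $Q$.

Let $\mathcal W_\ell$ consist of the pairs $(I,J)$ in $\mathcal D_\ell$, with $I$ to the left of $J$, that are not neighbors but whose parents are. Then $(\Pi_{\ell-1}-\Pi_\ell)Q$ consists of the blocks $Q[J,I]$ with $(I,J)\in\mathcal W_\ell$ and their transposes. The gap between such $I$ and $J$ has length $|I|$ or $2|I|$.

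For $t\in[s]$, let $\mathcal W(t)$ be the set of these pairs, over all levels, for which $t$ lies in the gap at distance at least $|I|/4$ from both intervals. Each pair belongs to $\mathcal W(t)$ for at least $|I|/2$ values of $t$. For $(I,J)\in\mathcal W(t)$, every point of $I\cup J$ has distance from $t$ in $[|I|/4,\,3|I|)$.

At each level, $\mathcal W(t)$ contains at most three pairs. Pairs whose levels differ by at least four have disjoint intervals, by the distance bounds. We can therefore split $\mathcal W(t)$ into twelve families, in each of which the blocks $Q[J,I]$ have pairwise disjoint rows and pairwise disjoint columns.

All these blocks lie in $\mathsf H_t(Q)$. By the pinching inequality, the nuclear norms within one family sum to at most $\|\mathsf H_t(Q)\|_*$. Averaging over $t$ gives, for any numbers $z_{IJ}\ge0$,
$$\sum_\ell\sum_{(I,J)\in\mathcal W_\ell}\|Q[J,I]\|_*\,z_{IJ}\le24\,\|Q\|_{\mathsf H}\sum_{t=1}^s\ \max_{(I,J)\in\mathcal W(t)}\frac{z_{IJ}}{|I|},\tag{12}$$
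where an empty maximum is zero. The distance bounds also give, for $h\ge0$,
$$\max_{(I,J)\in\mathcal W(t)}\frac1{|I|}\sum_{j\in I\cup J}h(j)\le6\,Mh(t).\tag{13}$$

**Step 3: Bounded noise.** The tridiagonal part of $Q$ contributes at most $\sum_{|j-j'|\le1}|\hat\Gamma_{jj'}-\Gamma_{jj'}|$, whose expectation is at most $3s/\sqrt n$. By (12), the remaining part contributes at most
$$48k\sum_t\ \sup_{a\in T_t}|a^\top(\hat\Gamma-\Gamma)a| .$$
Here $T_t$ is the union, over $(I,J)\in\mathcal W(t)$, of the balls of radius $|I|^{-1/2}$ supported on $I\cup J$.

For $a\in T_t$ we have $|a^\top\mathbf w|\le\sqrt2$. Let $\zeta=\sum_i\sigma_i\mathbf w^i$, with independent random signs $\sigma_i$. Symmetrization, the contraction principle [23] and (13) give
$$\mathbb E\sup_{a\in T_t}|a^\top(\hat\Gamma-\Gamma)a|\le\frac Cn\,\mathbb E\sup_{a\in T_t}|a^\top\zeta|\le\frac Cn\,\mathbb E\sqrt{M(\zeta^2)(t)} .$$
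Since $\mathbb E\zeta_j^4\le3n^2$, Hölder's inequality and the maximal inequality yield
$$\sum_t\mathbb E\sqrt{M(\zeta^2)(t)}\le Cs^{3/4}\Big(\sum_j\mathbb E\zeta_j^4\Big)^{1/4}\le Cs\sqrt n .$$
This proves the bound under (B). From now on, assume (G).

**Step 4: Removing dominant directions.** Put $y^{-1}=\mathbf w$. For $\ell=0,\dots,L$ and $I\in\mathcal D_\ell$, let $P_I$ be the spectral projector of $\mathbb E\,y_I^{\ell-1}(y_I^{\ell-1})^\top$ onto the eigenvalues larger than $|I|/k$. Define
$$f_I=P_Iy_I^{\ell-1},\qquad y_I^\ell=y_I^{\ell-1}-f_I,\qquad \alpha_I=\mathbb E\|f_I\|^2 .$$
All these vectors are deterministic linear images of $\mathbf w$. By the choice of $P_I$,
$$\big\|\mathbb E\,y_I^\ell(y_I^\ell)^\top\big\|\le\frac{|I|}k,\qquad\operatorname{rank}P_I\le\frac{k\alpha_I}{|I|}.\tag{14}$$
Removing a spectral subspace decreases the second-moment matrix in the semidefinite order. Hence every coordinate of every $y^\ell$ has second moment at most one.

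Repeated use of Pythagoras' theorem gives, for each realization and each $I\in\mathcal D_\ell$,
$$\|y_I^\ell\|^2\le\|y_I^{\ell-1}\|^2=\|y_I^L\|^2+\sum_{K\subseteq I}\|f_K\|^2,\tag{15}$$
where $K$ ranges over dyadic intervals. Taking expectations gives
$$\sum_{K\subseteq I}\alpha_K\le|I|.\tag{16}$$

**Step 5: Telescoping.** Summing the successive differences of $\langle\Pi_\ell Q,\mathcal E(y^\ell,y^\ell)\rangle$, we obtain $\langle Q,\hat\Gamma-\Gamma\rangle=S_1+S_2+S_3$, where
$$\begin{aligned}S_1&=\langle\Pi_LQ,\ \mathcal E(y^L,y^L)\rangle,\\S_2&=\sum_{\ell=0}^L\langle\Pi_{\ell-1}Q,\ \mathcal E(y^{\ell-1}-y^\ell,\ y^{\ell-1}+y^\ell)\rangle,\\S_3&=\sum_{\ell=0}^L\langle(\Pi_{\ell-1}-\Pi_\ell)Q,\ \mathcal E(y^\ell,y^\ell)\rangle .\end{aligned}$$
Under (G), fourth moments of linear forms are controlled by their second moments. Applying this entrywise gives
$$\mathbb E\|\mathcal E(y,z)\|_F^2\le C\kappa^4\,\mathbb E\|y\|^2\,\mathbb E\|z\|^2/n.\tag{17}$$
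The term $S_1$ involves at most $3s$ entries, so $\mathbb E\sup_Q|S_1|\le C\kappa^2s/\sqrt n$.

To bound $S_2$, let $I^+$ be the union of the neighbors of the parent of $I$, with $I^+=[s]$ at the root. Then $|I^+|\le6|I|$, and the rows $I\in\mathcal D_\ell$ contribute
$$\big\langle Q[I,I^+],\ \mathcal E\big(f_I,(y^{\ell-1}+y^\ell)_{I^+}\big)\big\rangle .$$
The first matrix has operator norm at most one. The second has rank at most $\operatorname{rank}P_I$, so its nuclear norm is at most $\sqrt{\operatorname{rank}P_I}$ times its Frobenius norm. By (14), (16) and (17),
$$\mathbb E\sup_Q|S_2|\le C\kappa^2\sum_I\sqrt{\frac{k\alpha_I}{|I|}}\sqrt{\frac{\alpha_I|I|}n}=C\kappa^2\sqrt{\frac kn}\sum_I\alpha_I\le C\kappa^2s\sqrt{\frac kn}.$$

**Step 6: The separated blocks.** By (12), $|S_3|\le48k\sum_tZ_t$, where
$$Z_t=\max_{(I,J)\in\mathcal W(t)}\ \|\mathcal E(y^\ell_{I\cup J},y^\ell_{I\cup J})\|/|I|$$
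and $\ell$ is the level of the pair.

Write $y^\ell_{I\cup J}=T_{IJ}\mathbf w$. Then $Z_t$ is the supremum in (11) for the set of vectors $|I|^{-1/2}T_{IJ}^\top a$ with $\|a\|\le1$ and $(I,J)\in\mathcal W(t)$. By (14), this set has $\varrho^2\le2/k$. Denote its width by $\omega_t$. We claim that
$$\sum_t\omega_t^2\le Cs.\tag{18}$$

Apply the linear maps of Step 4 to $g\sim\mathcal N(0,\Gamma)$, and denote the results by $\tilde y^\ell$ and $\tilde f_K$. Set
$$h(j)=(\tilde y_j^L)^2+\sum_{K\ni j}\frac{\|\tilde f_K\|^2}{|K|},\qquad\alpha(j)=\sum_{K\ni j}\frac{\alpha_K}{|K|}.$$
By (15), $\|\tilde y_I^\ell\|^2\le\sum_{j\in I}h(j)$. Jensen's inequality and (13) then give $\omega_t^2\le6\,\mathbb E\,Mh(t)$.

Each $h(j)$ is a positive semidefinite quadratic form in $g$, so
$$\mathbb Eh(j)^2\le3(\mathbb Eh(j))^2\le3(1+\alpha(j))^2 .$$
Two dyadic intervals are either nested or disjoint. Hence (16) implies
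$$\sum_j\alpha(j)^2\le2\sum_I\frac{\alpha_I}{|I|}\sum_{K\subseteq I}\alpha_K\le2\sum_I\alpha_I\le2s .$$
Thus $\mathbb E\|h\|_2^2\le18s$. The Cauchy–Schwarz and maximal inequalities give
$$\sum_t\omega_t^2\le6\sqrt s\,\big(\mathbb E\|Mh\|_2^2\big)^{1/2}\le Cs,$$
which proves (18).

It follows that $\sum_t\omega_t\le Cs$ as well. By (11),
$$\mathbb E\sup_Q|S_3|\le C\kappa^4k\sum_t\Big(\frac{\omega_t}{\sqrt{kn}}+\frac{\omega_t^2}n\Big)\le C\kappa^4s\Big(\sqrt{\frac kn}+\frac kn\Big).$$
Since $k\le n$, adding the bounds on $S_1$, $S_2$ and $S_3$ completes the proof. ∎

### C. Proof of Corollary 1

The logarithmic term in (2) and the matrix $\Psi_\lambda$ are nondecreasing in $Q_\Phi$, and $U$ is monotone. We may therefore replace $Q_\Phi$ by a variable $Q\succeq Q_\Phi$. The logarithmic term is a convex perspective in $(\lambda,Q)$, as in [1, Proposition 2]. In (7), the constraint $\sum_kQ_k\succeq\Psi_\lambda$ becomes
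$$\begin{bmatrix}\sum_kQ_k+\lambda\Lambda^{-1}&\lambda I\\\lambda I&\lambda\Lambda-Q\end{bmatrix}\succeq0 .$$
This proves convexity. The upper bound on $R_{\rho,\epsilon}(\Phi,\mathbb P_*)$ follows from $\mathbb P_*\in\mathcal H$.

Now fix $\Phi^\circ$ and a value $\lambda$ admissible in (2). Let $V$ be the value of the expression in braces at $\mathbb P_*$. All three terms are nonnegative, so $V\ge\lambda\rho$. With $B=\Lambda^{-1/2}Q_{\Phi^\circ}\Lambda^{-1/2}\prec\lambda I$, we have
$$\Psi_\lambda=\Lambda^{-1/2}B(I-B/\lambda)^{-1}\Lambda^{-1/2}.$$
Increase $\lambda$ to $\lambda'=(1+\delta)\lambda$. The last two terms of (2) do not increase. Since $\Lambda\succeq I$, we also have $\|\Psi_{\lambda'}\|\le\lambda(1+1/\delta)$.

For a partitioned matrix $X\succ0$, the identity $(X^{-1})_{21}=-X_{22}^{-1}X_{21}(X^{-1})_{11}$ shows that inversion does not increase the off-diagonal rank. Since $\Lambda$ is block diagonal, the argument of Appendix A gives $\|\Psi_{\lambda'}\|_{(k)}=\|\Psi_{\lambda'}\|$.

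By (8), the objective at $(\Phi^\circ,\lambda')$ is therefore at most
$$V+\delta\lambda\rho+2\theta_k\lambda(1+1/\delta)\le V\Big(1+\delta+\frac{2\theta_k}\rho(1+1/\delta)\Big).$$
Choose $\delta=\sqrt{2\theta_k/\rho}$ and take the infimum over $\lambda$. ∎

### D. Proof of Theorem 3

Let $q=\lceil\sqrt{nr}\rceil$, so that $r\le q\le2\sqrt{nr}$ and $q+r\le N$. For $\Theta\in\mathbb R^{r\times q}$ with rows $\vartheta_j^\top$, consider
$$\mathbf w=\big(f,\ \Theta f+\sqrt{q/r}\,e,\ 0\big),$$
where $f\sim\mathcal N(0,I_q)$ and $e\sim\mathcal N(0,I_r)$ are independent.

An optimal controller applies no input while $f$ arrives, accumulates $\Theta f$ in $r$ states, and then cancels it entry by entry. Its gain is at most $1+\|\Theta\|$. Also, $\operatorname{tr}\Gamma=2q+\|\Theta\|_F^2$.

For any causal policy, the excess cost is at least $\sum_{j=1}^r\mathbb E(\hat v_{q+j}-\vartheta_j^\top f)^2$, where the expectation is over a new trajectory. By Bessel's inequality, it is at least
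$$\sum_{j=1}^r\|a_j-\vartheta_j\|^2,\qquad a_j=\mathbb E[\hat v_{q+j}f].$$
If $\hat v_{q+j}$ is not square integrable, the cost is infinite and we set $a_j=0$. By causality, $a_j$ depends only on the data, the randomness of the rule, and $\vartheta_1,\dots,\vartheta_{j-1}$.

Now draw the entries of $\Theta$ independently from $\mathcal N(0,1/q)$. Let $F\in\mathbb R^{n\times q}$ contain the sampled vectors $f$. Given the data, the rows of $\Theta$ are independent Gaussians with covariance
$$P=\big(qI+\tfrac rqF^\top F\big)^{-1}.$$
With probability at least $1/2$, we have $\|F\|_F^2\le2nq$. On this event,
$$\operatorname{tr}P\ge\frac{q^2}{\operatorname{tr}P^{-1}}\ge\frac{q^2}{q^2+2nr}\ge\frac13 .$$

Every Gaussian vector $z$, centered or not, satisfies $\mathbb E\|z\|^4\le3(\mathbb E\|z\|^2)^2$. Given such data, the Paley–Zygmund inequality therefore yields $\|a_j-\vartheta_j\|^2\ge1/6$ with probability at least $1/12$, for each $j$. The number of indices for which this occurs lies in $[0,r]$ and has mean at least $r/12$. It is thus at least $r/24$ with probability at least $1/24$.

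Altogether, the excess cost is at least $r/144$ with probability at least $1/48$. Since $r\le q$, we have $\mathbb E\|\Theta\|\le2$, and so $\|\Theta\|\le192$ except with probability $1/96$.

Hence there is a fixed $\Theta$ with $\|\Theta\|\le192$ for which the excess is at least $r/144$ with probability at least $1/96$. For this $\Theta$ we have $\operatorname{tr}\Gamma\le Cq$. Finally, $r/q\ge\frac12\sqrt{r/n}$. ∎

### E. Proof of Theorem 4

We write $\Phi$ for $\Phi_x$. Let $X\in\mathbb R^{N\times n}$ have the samples as columns, and put $a=1+\epsilon/(2\sigma^2)$.

For $W\succ0$, let $\Phi_W$ be the unit lower triangular matrix that makes $\Phi_WW\Phi_W^\top$ diagonal. Its $j$th row is the unique minimizer of $(\Phi W\Phi^\top)_{jj}$ over the possible $j$th rows of a unit lower triangular $\Phi$.

**Step 1: Form of the controller.** We show that the minimizers in the statement have the form
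$$\Phi=\Phi_W,\qquad W=I+XKX^\top,\qquad K\succeq0.\tag{19}$$
The argument uses the maximum-determinant principle familiar from minimum-entropy control [24].

*Case $\epsilon>0$, $\rho=0$.* By (1), the ball consists of a single law, with second-moment matrix $\frac\epsilon{2a}I+a^{-2}\hat\Gamma$. This gives (19).

*Case $\epsilon>0$, $\rho>0$.* Let $\Phi$ be a minimizer. The infimum over $\lambda$ in (2) is attained, because the objective diverges at both ends of its domain. Fix an optimal $\lambda$, and set $\tau=\lambda\epsilon/2$ and $Y=\lambda X/\sqrt n$. Then $\Phi$ minimizes
$$F(\Phi')=-\tau\log|M'|+\operatorname{tr}(Y^\top M'^{-1}Y),\qquad M'=\lambda aI-\Phi'^\top\Phi'\succ0 .$$
Let $M$ be the value of $M'$ at $\Phi$, and define
$$S=\tau I+Y^\top M^{-1}Y,\qquad\Omega=\lambda aI-YS^{-1}Y^\top .$$
Schur complements give $\Omega\succ\Phi^\top\Phi$.

For any $\Phi'$ with $\Omega\succ\Phi'^\top\Phi'$, they also give $M'\succ0$ and $T'=S-Y^\top M'^{-1}Y\succ0$, with $|M'||T'|=|S||\Omega-\Phi'^\top\Phi'|$. Hence
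$$F(\Phi')=\operatorname{tr}S-\tau\log|S|-\tau\log|\Omega-\Phi'^\top\Phi'|+\big(\tau\log|T'|-\operatorname{tr}T'\big).$$
The last bracket is largest at $T'=\tau I$, which is the value of $T'$ when $\Phi'=\Phi$. Since $F(\Phi)\le F(\Phi')$, the map $\Phi$ must maximize
$$|\Omega-\Phi'^\top\Phi'|=|\Omega|\,|I-\Phi'\Omega^{-1}\Phi'^\top|$$
over these $\Phi'$.

The map $\Phi_{\Omega^{-1}}$ minimizes every diagonal entry of $\Phi'\Omega^{-1}\Phi'^\top$ and makes this matrix diagonal. It is therefore admissible, and by Hadamard's inequality it is the unique maximizer. Finally, $\lambda a\Omega^{-1}-I$ is positive semidefinite, with range inside that of $X$. This proves (19).

*Case $\epsilon=0$, $\rho>0$.* By (2), the problem is to minimize $\lambda\rho-\lambda\operatorname{tr}\hat\Gamma+\operatorname{tr}S$ subject to
$$\begin{bmatrix}\lambda I-\Phi^\top\Phi&Y\\Y^\top&S\end{bmatrix}\succeq0,\qquad Y=\lambda X/\sqrt n .$$
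Feasible points satisfy $\lambda\ge\|\Phi\|^2$ and $\operatorname{tr}S\ge\lambda\operatorname{tr}\hat\Gamma$, so the minimum is attained.

At a minimizer, $\Omega=\lambda I-YS^\dagger Y^\top\succeq\Phi^\top\Phi\succ0$, and thus $\Phi\Omega^{-1}\Phi^\top\preceq I$. Replacing $\Phi$ by $\Phi_{\Omega^{-1}}$ preserves this inequality and the objective value. This produces a minimizer of the form (19).

**Step 2: Such controllers are close to open loop.** Let $X_j$ be row $j$ of $X$, and let $X_{<j}$ consist of the earlier rows. For a map of the form (19), row $j$ is $(-L_j,1,0)$, where
$$L_j=X_jKX_{<j}^\top(I+B_j)^{-1},\qquad B_j=X_{<j}KX_{<j}^\top .$$
If $X_{<j}$ has rank $n$, we can write $X_j=h^\top X_{<j}$ with $\|h\|\le\|X_j\|/\sigma_{\min}(X_{<j})$. Then $L_j=h^\top B_j(I+B_j)^{-1}$. Consequently, for every $K\succeq0$,
$$\|L_j\|\le\|X_j\|/\sigma_{\min}(X_{<j}).\tag{20}$$

The optimal map for (10) is $\Phi_*=I-Z/2$, whose singular values lie in $[1/2,3/2]$. We have $X=\Phi_*^{-1}G$, where $G$ has independent standard Gaussian entries.

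Let $j_0=\lfloor N/2\rfloor+1$. For $n\le cN$, the standard bounds on extreme singular values of Gaussian matrices [22] give, with probability at least $1-2e^{-cN}$,
$$\sigma_{\min}(X_{<j_0})^2\ge N/C,\qquad\|X\|_F^2\le CnN .$$
Adding rows cannot decrease $\sigma_{\min}$. On this event, (20) therefore gives $\sum_{j\ge j_0}\|L_j\|^2\le Cn$, for all $K$ at once.

The same rows of $I-\Phi_*$ have Frobenius norm at least $\sqrt{N/8}$. If $c$ is small enough, it follows that
$$\|\Phi-\Phi_*\|_F\ge\sqrt{N/8}-\sqrt{Cn}\ge\sqrt N/3 .$$
Each innovation $e_j$ is independent of the past, and $\Gamma\succeq\frac49I$. Hence
$$J(\Phi,\mathbb P_*)=N+\mathbb E\|(\Phi-\Phi_*)\mathbf w\|^2\ge N+\tfrac4{81}N\ge1.04\,N .\qquad∎$$
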